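# SHARP CONVERGENCE SPEEDS FOR THE ITERATED ENERGY TRANSFORMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Catoni's Iterated Energy Transformation algorithm is a Metropolis chain for the energy $\log(U-\theta)$, where the threshold $\theta$ is an adaptive estimate of $\min U$. We find how small its probability of failure, at time $N$ and later, can be made. The landscape is fixed, finite, and has a non-global local minimum, and the inverse temperature is bounded away from zero. If the runs in which $\theta$ reaches $\min U$ count as failures, as in Catoni's analysis, the optimum is $\exp\big(-(1+o(1))(\log N)^2/(4\log(1+D))\big)$, where $D$ is the difficulty. If these runs are continued, with no uphill move from below the threshold, the optimum is $\exp(-\Theta(\sqrt N))$. This order is reached by a tuning which does not depend on the landscape. We compute the exact constant at fixed temperature when the threshold is updated at each step without offset.

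VITESSES DE CONVERGENCE OPTIMALES POUR LA TRANSFORMATION ITÉRÉE DE L'ÉNERGIE : Sur un paysage fini ayant un minimum local non global, et à température bornée, nous déterminons l'ordre optimal du logarithme de la probabilité d'échec à partir du temps $N$. Il vaut $-(\log N)^2$ si le seuil doit rester un minorant strict de l'énergie, et $-\sqrt N$ sinon.

## INTRODUCTION

The last algorithm studied in Catoni's lecture notes [3] is the Iterated Energy Transformation (I.E.T.) algorithm. Its threshold $\theta$ starts below $\min U$ and is periodically moved towards the observed energy. Theorem 8.1 of [3] shows that the probability of failure after $N$ iterations can be made smaller than any given power of $1/N$. A remark, referring to [2], adds that parameters depending on $N$ give a superpolynomial speed. The proof in [3] discards every run in which the threshold reaches $\min U$, an event which we call an *overshoot*.

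We ask how far this theorem can be improved. We fix a landscape with a non-global local minimum, and require a bound on the probability of failure at each time $n\ge N$. For inverse temperatures bounded away from zero the answer has three parts.

- If the chain is allowed to go on after an overshoot, a universal tuning fails with probability $\exp(-\Theta(\sqrt N))$. Theorem 3.1 gives the exact large deviation rate.
- No choice of the parameters does better than $\exp(-C\sqrt N)$ (theorem 4.1).
- An analysis which discards overshoots cannot go beyond $\exp\big(-(1+o(1))(\log N)^2/(4\log(1+D))\big)$, and this value is attained (theorem 5.1).

Section 6 shows that the restriction on the temperature is needed in the second statement.

The closest earlier work is [1, 2, 3]. The attainability half of theorem 5.1 is only an optimised form of Catoni's argument, and we do not claim it as new. To our knowledge the stretched exponential speed and both lower bounds are new. The related landscape modification method of Choi [4] places the threshold above $\min U$, and is analysed through critical heights and logarithmic cooling schedules.

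Several tools are borrowed. They are the graph formulas of Freidlin and Wentzell [5] in the form given in [3], the usual exponential martingale of the theory of averaging [5], Howard's policy improvement argument [6], and Prouhet's polynomials [7].

## 1. The Iterated Energy Transformation algorithm

**1.1. Description.** Let $E$ be a set with $m$ elements and let $q$ be an irreducible Markov matrix on $E$ with symmetric support. Neighbours, paths and components refer to the graph of $q$. The algorithm commutes with translations of the energy $U$, so we assume that $\min U=0$, and we put $G=\{U=0\}$.

For $\beta>0$, $\theta\in\mathbb R$ and $x\neq y$, let

$$
p_\theta(x,y)=q(x,y)\times\begin{cases}1&\text{if }U(y)\le U(x),\\[2pt] \Big(\dfrac{U(x)-\theta}{U(y)-\theta}\Big)^{\beta}&\text{if }U(y)>U(x)>\theta,\\[6pt] 0&\text{if }U(y)>U(x)\text{ and }U(x)\le\theta.\end{cases}
$$

The diagonal is chosen to make $p_\theta$ a Markov matrix. For $\theta<0$ this is the matrix of [3, proposition 8.1]. For $\theta\ge0$ we have continued each acceptance probability by its limiting value, so that the chain is at temperature zero below the threshold.

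A number $\gamma<0$, the initial lower bound, is fixed throughout. A *tuning* for the horizon $N$ consists of an inverse temperature $\beta>0$, a stage length $M\in\{1,\dots,N\}$, a gain $h\in(0,1)$ and an offset $c\geq0$. The steps $kM<n\le(k+1)M$ of the process $(X_n)$ use the matrix $p_{\theta_k}$, where

$$\theta_0=\gamma-hc,\qquad \theta_k=\theta_{k-1}+h\big(U(X_{kM})-\theta_{k-1}-c\big).$$

This is the process of [3, theorem 8.1], with $\tau_k=-\theta_k$, $N/r=M$, $1/(1+\rho)=h$ and $\eta_0=hc$.

We call $X_{kM}$ the $k$th *sample* and $a_k=-\theta_k$ the *margin*, and we write $a(n)=a_{\lfloor n/M\rfloor}$. Thus

$$a_k=(1-h)a_{k-1}+hc-hU(X_{kM}).\tag{1}$$

**1.2. Probability of failure.**

**Definition 1.1.** For any tuning, we put

$$\varepsilon_N=\max_{x}\sup_{n\ge N}P_x(X_n\notin G),\qquad \varepsilon'_N=\varepsilon_N+\max_xP_x(\theta_k\ge0\text{ for some }k<N/M).$$

The supremum over $n\ge N$ is the requirement made of homogeneous algorithms in [3, proposition 1.2 and corollary 4.1]. The lower bounds of sections 4 and 5 make use of it. Theorem 3.1 also holds at the single time $N$.

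**1.3. The landscape.** A *trap* is a component $K$ of a level set $\{U=u\}$, $u>0$, all of whose outside neighbours have a higher energy. We write $U(K)=u$, and **we assume throughout that there is at least one trap**. From any state, some path of non-increasing energy leads to $G$ or to a trap.

A *door* is a state of $G$ or of a trap which has a higher neighbour. Each trap and each component of $G$ contains a door.

Let $B(x)$ be the minimum, over the paths from $x$ to $G$, of the highest energy on the path. The difficulty $D>0$ of [3, section 7.2] is given by

$$1+D=\max_{x\notin G}B(x)/U(x).$$

Let $U^*=\max U$, let $\Delta$ be the least gap between distinct values of $U$, and let $q_*$ be the least positive entry of $q$. Put $g(d)=d/(d+\Delta)$. If $d=U(x)-\theta>0$ and $y$ is a neighbour of $x$, then

$$\sum_{z:\,U(z)>U(x)}p_\theta(x,z)\le g(d)^\beta,\qquad p_\theta(x,y)\ge q_*\Big(\frac d{d+U^*}\Big)^\beta.\tag{2}$$

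If $x$ is a door, then also $p_\theta(x,x)\ge q_*(1-g(d)^\beta)$.

The *cost* of an event is minus the logarithm of its probability, given the past. Unless otherwise stated, $C$ denotes constants depending only on $(E,q,U,\gamma)$ and, in sections 4 and 5, on $\beta_0$. Finally $\ell=\log N$.

## 2. Lemmas on transformed Metropolis chains

**Lemma 2.1.** *Let $S\subset E$ be connected, let $w>0$ be a function on $S$, and let $p$ be a Markov matrix on $S$ which only moves between neighbours. Assume that $A^{-1}\le p(x,y)/\min\{1,w(y)/w(x)\}\le A$ for all neighbours $x,y$. Then the invariant distribution of $p$ satisfies $\mu(y)/\mu(x)\le A^{2m}w(y)/w(x)$.*

**Lemma 2.2.** *For any $a>0$ and $\beta>0$, the homogeneous chain with matrix $p_{-a}$ and its hitting time $\tau(G)$ of $G$ satisfy*

$$\max_{z\in G}\sup_nP_z(X_n\notin G)\le Cg(a)^\beta,\qquad \max_x\mathbb E_x\tau(G)\le C(1+D)^\beta.$$

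The third lemma allows the threshold to move. Let $x^*$ achieve the maximum defining $D$, and let $S^*$ be the component of $x^*$ in $\{U<B(x^*)\}$. It is disjoint from $G$.

**Lemma 2.3.** *Let $X_0=x^*$, and let each step use a matrix $p_\theta$, where $\theta\in[-1/\beta,0]$ may depend on the past. The probability of leaving $S^*$ within $n$ steps is at most $Cn(1+D)^{-\beta}$.*

*Proof of lemma 2.1:* By [3, lemma 3.2], $\mu(x)$ is proportional to the sum, over the spanning trees oriented towards $x$, of the product of the entries of $p$ on the tree. Replacing $p(x,y)$ by $\min\{1,w(y)/w(x)\}$ changes each product by a factor at most $A^m$. The new weights satisfy detailed balance with respect to $w$. Reversing the path between two roots then shows that the new sums are proportional to $w$. □

*Proof of lemma 2.2:* Invariance gives $P_z(X_n=y)\le\mu(y)/\mu(z)$. The first bound follows from lemma 2.1 with $w=(U+a)^{-\beta}$.

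Lemma 3.4 of [3] writes $\mathbb E_x\tau(G)$ as a ratio of sums, over graphs, of products of off-diagonal entries. On each edge the entry is within a factor $1/q_*$ of $\exp(-\beta(F(y)-F(x))^+)$, where $F=\log(U+a)$. Hence $\mathbb E_x\tau(G)\le Ce^{\beta H}$, where $H$ is the least total rate of a graph in the denominator minus that of a graph in the numerator. By [3, propositions 4.2, 4.11 and 4.15], $H$ is at most the depth of $E\setminus G$ for $F$, which is

$$\max_{y\notin G}\log\frac{B(y)+a}{U(y)+a}\le\log(1+D).\qquad\square$$

*Proof of lemma 2.3:* To each family $(\theta_x)\in[-1/\beta,0]^{S^*}$ associate the chain with rows $p(x,\cdot)=p_{\theta_x}(x,\cdot)$. Let $f(x)$ be its probability of leaving $S^*$ before visiting $x^*$, so that $f(x^*)=0$ and $f=1$ outside $S^*$. By compactness, choose the family maximising $\sum_xf(x)$.

Then $p_\theta f(x)\le f(x)$ for all $x\in S^*\setminus\{x^*\}$ and $\theta\in[-1/\beta,0]$. Indeed, otherwise replacing $\theta_x$ by $\theta$ would make $f$ subharmonic, strictly so at $x$, and would increase the sum.

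The function $f$ does not depend on $\theta_{x^*}$. So $p_\theta f(x^*)$ is the probability that an excursion from $x^*$ leaves $S^*$, for the chain with $\theta_{x^*}=\theta$. Turn the exits from $S^*$ into holding steps, and let $\mu$ be the resulting invariant distribution. The mean number of visits to $x$ during an excursion, before any exit, is at most $\mu(x)/\mu(x^*)$.

Since $(1+|\theta_x|/U(x))^\beta\le e^{1/\Delta}$, lemma 2.1 applies with $w=U^{-\beta}$. The outside neighbours of $S^*$ have energy at least $B(x^*)$. Therefore

$$p_\theta f(x^*)\le C\sum_{x\in S^*}\Big(\frac{U(x^*)}{U(x)}\Big)^\beta\Big(\frac{U(x)}{B(x^*)}\Big)^\beta\le C(1+D)^{-\beta}.$$

For the process of the lemma, stopped at its exit from $S^*$, the mean of $f(X_n)$ thus grows by at most $C(1+D)^{-\beta}$ per step. □

## 3. Large deviation estimate for the probability of failure

In this section $\beta>0$ is fixed, $M=1$ and $c=0$. Constants may depend on $\beta$.

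**3.1. The rate function.** Let $K$ be a trap and $0\le\theta<U(K)$. Let $E_K(\theta)$ be the component of $\{U>\theta\}$ containing $K$. It has at least two points, and the matrix

$$\Big(p_\theta(x,y)\,e^{s(U(y)-\theta)}\Big)_{x,y\in E_K(\theta)}$$

is irreducible. Its spectral radius is less than one at $s=0$, because the chain can fall out of $E_K(\theta)$. It increases to infinity with $s$, with a positive derivative. It therefore equals one at a unique point $s_K(\theta)>0$.

Let $f_\theta$ be the corresponding positive right eigenvector, with sum one. By the implicit function theorem, $s_K$ and $f_\theta$ are smooth on any interval containing no value of $U$. Looking at the row sums of the submatrix indexed by $K$, we get

$$s_K(\theta)\le-d^{-1}\log\big(1-g(d)^\beta\big),\qquad d=U(K)-\theta.$$

This bound is integrable at $d=0$.

**Definition 3.1.** The trapping cost at inverse temperature $\beta$ is

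$$I(\beta)=\min_{K\text{ trap}}\int_0^{U(K)}s_K(\theta)\,d\theta\ \in(0,+\infty).$$

**3.2. Convergence result.**

**Theorem 3.1.** *Let $\beta>0$, $M=1$, $c=0$, and let the gain satisfy $h\sqrt N\to t\in(0,+\infty)$. Then for any $x\in E$*

$$\lim_{N\to+\infty}-\frac1{\sqrt N}\log P_x(X_N\notin G)=\min\Big\{\frac{I(\beta)}t,\ \beta t\Big\}.$$

*The same limit holds for $P_x(X_n\notin G\text{ for some }n\ge N)$, and hence for $\varepsilon_N$.*

Remarks:

- The tuning $\beta=1$, $h=N^{-1/2}$ gives a stretched exponential speed on every landscape. In [3, theorem 8.1] the temperature is set from the difficulty.
- The two terms correspond to two ways of failing. Either the chain avoids $G$ until the threshold has risen to a trap, or it steps out of $G$ at the last moment.
- As an example, take the simple random walk on a path of three states with energies $0,v,u$, where $0<u<v$. With $A=\big((u-\theta)/(v-\theta)\big)^\beta$, the number $s_K(\theta)$ solves $(1-A)e^{s(u-\theta)}+\frac A2e^{s(u+v-2\theta)}=1$.

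Let $K$ be a trap, and let $J=[u,u']\subset(0,U(K))$ contain no value of $U$. Starting from a state of $E_K(u)$ and a threshold in $[u,u+Ch]$, we say that the process *crosses* $J$ if it stays in $E_K(u)$ up to and including the first time when $\theta_n\ge u'$.

**Lemma 3.1.** *As $h\to0$, the probability of crossing $J$ is $\exp\big(-h^{-1}\int_Js_K+O(1)\big)$, uniformly in the starting point.*

*Proof:* Let $\nu$ be the first time when $X_n\notin E_K(u)$ or $\theta_n\ge u'$. We have $\theta_{n+1}-\theta_n=h(U(X_{n+1})-\theta_n)$ and $U>u'$ on $E_K(u)$. So $\nu=O(1/h)$. Put

$$Z_n=\mathbf 1(X_0,\dots,X_n\in E_K(u))\,f_{\theta_n}(X_n)\exp\Big(h^{-1}\int_u^{\theta_n}s_K\Big).$$

Let $n<\nu$. If $X_{n+1}\in E_K(u)$, the exponent increases by $s_K(\theta_n)(U(X_{n+1})-\theta_n)+O(h)$, and $f_{\theta_{n+1}}=(1+O(h))f_{\theta_n}$. The eigenvector equation gives $\mathbb E(Z_{n+1}\mid X_0,\dots,X_n)=(1+O(h))Z_n$.

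Hence $\mathbb EZ_\nu$ is bounded above and below by positive constants. Now $Z_\nu$ equals $\exp(h^{-1}\int_Js_K+O(1))$ when $J$ is crossed, and vanishes otherwise. □

*Proof of theorem 3.1:* Fix $0<\eta<\min\{\Delta/3,|\gamma|,1\}$. For a trap $K$, let $0=v_0<\dots<v_j=U(K)$ be the values of $U$ up to $U(K)$. Put $J_i=[v_{i-1}+\eta,v_i-\eta]$ and $I_\eta=\min_K\sum_i\int_{J_i}s_K$. Then $I_\eta\to I(\beta)$ as $\eta\to0$.

*Upper bound.* Call a time $n$ *critical* if, for some trap $K$,

$$\theta_n\ge U(K)-\eta\quad\text{and}\quad X_n\in E_K(U(K)-\eta).$$

If $X_n\notin G$ for some $n\ge N$, one of the following three events occurs.

(a) *The chain leaves $G$ after time $(1-\eta)N$.* Since $a_n\le|\gamma|e^{-hn}$, inequality (2) bounds the probability of this event by $Ch^{-1}e^{-\beta h(1-\eta)N}$.

(b) *The chain avoids $G$ during $[(1-\eta)N,N]$, and none of these times is critical.* At a non-critical time $n$, consider a shortest path from $X_n$ to $G\cup\{U\le\theta_n+\eta\}$, followed by a non-increasing path to $G$ or to a trap. If it ended in a trap $K$, it would lie in $\{U\ge U(K)\}$ and we would have $U(K)\le\theta_n+\eta$. Then $n$ would be critical. So the path ends in $G$.

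Its length is at most $2m$, and its uphill moves start above $\theta_n+\eta$. For small $h$ its probability is therefore bounded below in terms of $\eta$. Thus the probability of (b) is exponentially small in $N$.

(c) *Some time $n\le N$ is critical,* say for the trap $K$. Let $n_i$ be the last time up to $n$ when the threshold passes upwards through the left end $u_i$ of $J_i$. From $n_i$ to $n$ the threshold is at least $u_i$, so the chain cannot leave $\{U\le u_i\}$. As $X_n\in E_K(u_i)$, the chain must lie in $E_K(u_i)$ during this whole period.

It therefore crosses $J_i$ between $n_i$ and $n_{i+1}$, where $n_{j+1}=n$. Sum over $K$ and over the values of $n_1,\dots,n_j$. The Markov property and lemma 3.1 bound the probability of (c) by $O(N^me^{-I_\eta/h})$.

Letting $\eta\to0$ gives the upper bound for the larger of the two events of the theorem.

*Lower bound.* The threshold surely reaches $-\eta$ within $O(1/h)=o(N)$ steps. We describe two continuations. Below, $C$ does not depend on $\eta$, but the terms $O(1)$ may.

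In the first, the chain goes to $G$ by a shortest path and stays in $G$ until time $N-m$. It then walks to a door, waits, and leaves $G$ at step $N$. By (2), the stay costs at most $C\sum_n(\eta(1-h)^n)^\beta\le C\eta^\beta/h$. The final margin is at least $\frac\eta2(1-h)^N$. So the total cost is at most $\beta hN+C\eta^\beta/h+O(1)$.

In the second, the chain goes to a trap $K$ achieving $I(\beta)$. It crosses $J_1,\dots,J_j$ in turn. After each crossing it returns to $K$, inside the same component, in less than $m$ steps. At all other times it stays in $K$.

The crossings cost at most $I(\beta)/h+O(1)$. Each interval $[v_i-\eta,v_i+\eta]$, $i<j$, is passed in at most $C\eta/h$ steps, each of cost at most $C$. After the last crossing, $U(K)-\theta_n\le\eta$ is multiplied by $1-h$ at each step, so staying in $K$ for ever costs at most $C\eta^\beta/h$.

In both cases $X_N\notin G$. We conclude by letting $\eta\to0$. □

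## 4. A lower bound for arbitrary tunings

**4.1. Statement.** Let $T=-M/\log(1-h)$ be the relaxation time of the threshold.

**Theorem 4.1.** *Let $0<\beta_0\le1$. For $N$ large enough, every tuning with $\beta\ge\beta_0$ satisfies*

$$-\log\varepsilon_N\le C\min\Big\{\frac T\beta,\ \frac{\beta N}T\Big\}+CN^{1/2-\beta_0/5}\le2C\sqrt N.$$

**Corollary 4.1.** *The infimum of $\varepsilon_N$ over the tunings with $\beta\ge\beta_0$ is $\exp(-\Theta(\sqrt N))$. For fixed $\beta>0$, $M=1$ and $c=0$,*

$$\lim_{N\to+\infty}-\frac1{\sqrt N}\log\inf_h\varepsilon_N=\sqrt{\beta I(\beta)}.$$

*Proof of the corollary:* The first claim combines theorems 3.1 and 4.1. For the second, take any sequence of gains and a subsequence along which $h\sqrt N\to t\in[0,+\infty]$. If $t$ is $0$ or $+\infty$, theorem 4.1 gives $-\log\varepsilon_N=o(\sqrt N)$. Otherwise theorem 3.1 applies, and the best value is $t=\sqrt{I(\beta)/\beta}$. □

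Remarks:

- In theorem 4.1 all four parameters may depend on $N$, on the landscape and on $\gamma$.
- We do not identify the best constant when $M$ is also optimised.

**4.2. Reduction of the parameters.**

**Lemma 4.1.** *Let $n\ge N\ge m$ and $\alpha>0$. Put $\alpha'=\alpha$ if $\alpha\le c$, and $\alpha'=\alpha e^{-2N/T}$ otherwise. For any $x$,*

$$\varepsilon_N\ge C^{-1}P_x(a(n)\ge\alpha)\Big(\frac{\alpha'}{\alpha'+U^*}\Big)^\beta.\tag{3}$$

*Moreover*

$$\varepsilon_N\ge C^{-1}\Big(\frac c{c+2U^*}\Big)^{\max(\beta,1)}.\tag{4}$$

*Proof:* Assume that $a(n)\ge\alpha$. Either $X_n\notin G$, or the chain can walk inside $G$ to a door and step out, in at most $m$ steps. At most $2N/M$ samples are taken before the exit, all in $G$. By (1) the margin stays at least $\alpha'$. Inequality (2) and a union bound over the times $n,\dots,n+m$ give (3).

For (4) we may assume that $c>0$ and $\varepsilon_N\le c/(4U^*)$. Taking expectations in (1) gives $\liminf_k\mathbb Ea_k\ge c-U^*\varepsilon_N\ge3c/4$. Also $a_k\le c+(1-h)^ka_0$. Hence $P_x(a_k\ge c/2)\ge1/3$ for large $k$, and we apply (3). □

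**Lemma 4.2.** *Assume that $\beta\ge\beta_0$ and $\varepsilon_N\le\exp(-\ell^{3/2})$. Then, for large $N$ and uniformly in the tuning,*

$$g(4c)^\beta\le N^{-3},\qquad\beta\le C\ell,\qquad c=o(1),\qquad M/h\le CN.\tag{5}$$

*If $\beta\le1$, then also $c\le C\exp(-\ell^{3/2})$.*

*Proof:* The last claim follows from (4). Bernoulli's inequality gives $g(4c)\le(c/(c+2U^*))^{\Delta/(8U^*)}$. So (4) also gives

$$g(4c)^\beta\le\exp(-\ell^{3/2}/C).\tag{6}$$

Put $d_*=U^*+|\gamma|$. As long as all the samples lie in a trap $K$,

$$0<U(K)-\theta_k\le\max\{2d_*(1-h)^k,\ 4c\}.\tag{7}$$

If we had $g(2d_*)^\beta\le N^{-3}$, the chain started in $K$ would still be there at time $N$ with probability at least $1/2$. Hence $\beta\le C\ell$, and then (6) shows that $c=o(1)$.

The margin now stays in $[-U^*,|\gamma|+1]$. So each sample changes it by at most $C_0h$, for a constant $C_0\geq1$. If $Nh/M$ were less than a small enough constant, we would have $a(N)\ge|\gamma|/2$ and $N/T\le1$. Then (3) would give $\varepsilon_N\ge N^{-C}$, a contradiction. □

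**4.3. Prescribing the trajectory.** In this subsection we keep the hypotheses of lemma 4.2. Since the margin is bounded and $\beta\ge\beta_0$, section 1.3 gives the following costs.

- While the margin $a$ is positive, a given move out of $G$ costs at most $\beta\log(C/a)$. Any other move to a given neighbour costs at most $C\beta$.
- Waiting one step at a door costs at most $C$.
- Remaining one step in $G$ or in a trap, at height $d>0$ above the threshold, costs at most $Cg(d)^\beta$.

**Lemma 4.3.** *We have $-\log\varepsilon_N\le C\ell+CT/\beta$. In particular, $h=o(1)$ if $M<m$.*

*Proof:* Start in a trap $K$. The event $X_M\in K$ costs at most $C\beta$: stay in $K$ if $M<m$, and otherwise prescribe the last $m$ steps of the stage. Then stay in $K$ until time $N$.

With $\sigma=1-g(2d_*)$, the derivative of $\log g(d)$ with respect to $\log d$ is at least $\sigma$ on $(0,2d_*]$. So $g(2d_*y)\le y^\sigma$ for $y\le1$. By (5) and (7), the stay costs at most

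$$C+CM\sum_{k\ge1}e^{-k\sigma\beta M/T}\le C+CT/\beta.$$

This proves the first claim. As $-\log\varepsilon_N\ge\ell^{3/2}$, it forces $T\to+\infty$. The second claim follows from $h\le M/T$. □

**Lemma 4.4.** *Assume that $X_{kM}\in G$ and $a_k=a>0$. The event that the next $N^2$ samples lie in $G$ costs at most $C+Ca^{\min(\beta,1)}/h$.*

*Proof:* We first show that the next sample lies in $G$ at a cost at most $Cg(a)^\beta$. If the first bound of lemma 2.2 is at most $1/2$, this is clear. Otherwise $g(a)^\beta\ge1/C$, so $\beta$ is bounded. We then stay in $G$ if $M<m$, and prescribe the last $m$ steps of the stage if $M\ge m$. The cost is bounded, as required.

After $j$ further samples in $G$, the margin is at most $\max\{2a(1-h)^j,4c\}$. We sum over $j$, using (5) and $g(d)^\beta\le(d/\Delta)^{\min(\beta,1)}$. □

**Lemma 4.5.** *Let $\Lambda=2(m+1)C_0$ and $\Lambda\max(h,c)\le\alpha\le|\gamma|/2$. There is a stopping time $\nu\le CN\ell$, which is a multiple of $M$, such that*

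$$|a(\nu)-\alpha|\le\Lambda h/2\qquad\text{and}\qquad a(n)\ge\alpha/2\ \text{ for }n\le\nu.$$

*The event $X_\nu\in G$ costs at most $C\beta$. For any door $z$, the event $X_\nu=z$ costs at most $m\beta\log(C/\alpha)$.*

*Proof:* Let $k$ be the first index with $a_k\le\alpha$. Since $a_k\le(1-h)^ka_0+c$ and $\alpha\ge h\ge1/(CN)$, we have $1\le k\le C\ell/h$. Put $\nu=(k+\lceil m/M\rceil)M$. Each sample moves the margin by at most $C_0h$, which gives the claims on $a$.

Now prescribe the last $m$ steps before $\nu$. In the first case, go to $G$ by a shortest path and stay in $G$. In the second, go to $z$ and wait there. □

When $c\le h$, we can therefore reach, at a cost at most $C\ell$, a sample time $\nu\le CN\ell$ such that

$$X_\nu\in G,\qquad a(\nu)\le Ch,\qquad a(n)\ge h/C\ \text{ for }n\le\nu.\tag{8}$$

Indeed, we take $\alpha=\Lambda h$ if $\Lambda h\le|\gamma|/2$. Otherwise we take $\nu=0$ and $X_0\in G$.

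**4.4. A lemma on sums of powers.** When $\beta$ is small, the margin in (8) is too large for lemma 4.4 to be useful. We will need a positive margin much smaller than the effect of one sample outside $G$. We obtain it by choosing the dates of such samples.

**Lemma 4.6.** *Fix $0<\delta\le1/4$, $R>0$ and an integer $k\ge1$. Let $\xi>0$ be small enough, and put $\lambda=1+\xi$ and $L=\log^2(1/\xi)$. There is $t_0\in[0,\xi^{-1/2}]$ such that, for any $t\in[t_0,t_0+R]$, some set of integers $S\subset[0,L\xi^{-1/2-\delta})$ satisfies*

$$|S|\le L\xi^{-1/2+\delta},\qquad 0\le t-\sum_{j\in S}\lambda^j\le\xi^k.$$

*Proof:* Take integers $0\le i\le k$ and $1\le u\le v$, with $u\le\xi^{-1/2+\delta}$ and $v\le\xi^{-1/2-\delta}$. Writing $\omega=\lambda^{2^i}$, consider

$$Q(\lambda)=(1+\omega+\dots+\omega^{u-1})(\omega^v-1)\prod_{j=0}^{i-1}\big(\lambda^{2^j}-1\big).$$

This polynomial has coefficients in $\{0,1,-1\}$, has $O(u)$ monomials, and has degree $O(v)$. Since $v\xi\to0$, its value is within a bounded factor of $\xi^{i+1}uv$.

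The products $uv$ come within a bounded factor of every number in $[1,1/\xi]$. So there is a constant $A$ such that, for each $d\in[\xi^k/2,1]$, one of these polynomials, $Q_d$, has its value in $[d/A,d/2]$.

Let $d$ run through $1,\frac12,\frac14,\dots$, down to the first value not exceeding $\xi^k$. For each $d$ take $\lceil A(R+2)\rceil$ copies of $Q_d$. Multiply the copies by powers of $\lambda$, so that their exponents occupy consecutive disjoint intervals. All exponents are $O(\xi^{-1/2-\delta}\log(1/\xi))$, so the multipliers lie in $[1,2]$. A copy at scale $d$ now has its value in $[d/A,d]$. There are $O(\xi^{-1/2+\delta}\log(1/\xi))$ monomials in all.

Start with the set $S$ of all exponents having coefficient $-1$, and let $t_0=\sum_{j\in S}\lambda^j$. Exchanging the negative monomials of a copy for its positive ones increases the sum by the value of that copy. Go through the scales in decreasing order, making exchanges at scale $d$ as long as $t-\sum_{j\in S}\lambda^j\ge d$. By induction there are enough copies, and after scale $d$ this difference lies in $[0,d)$. □

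**4.5. Proof of theorem 4.1.** We may assume the hypotheses of lemma 4.2. If $c>h$, then (4) and (5) give $-\log\varepsilon_N\le C\ell^2$. So we may also assume that $c\le h$.

Lemma 4.3 gives the term $T/\beta$. For the other term it is enough to find an event of cost at most $CN^{1/2-\beta_0/5}$ on which

$$a(N)\ge N^{-C}e^{-N/T}.\tag{9}$$

Indeed, (3) then bounds $-\log\varepsilon_N$ by this cost plus $C\ell^2+3\beta N/T$.

*First case: $\beta\ge1$ or $h\ge N^{-1/2}$.* Reach the position (8), and keep the following samples in $G$. Then (9) holds. By lemma 4.4 the cost is at most $C\ell+Ch^{\min(\beta,1)-1}\le C\ell+CN^{(1-\beta_0)/2}$.

*Second case: $\beta<1$ and $h<N^{-1/2}$.* Let $z\in G$ be a door and $y$ a higher neighbour of $z$. Starting at a sample time $\nu$ with $X_\nu=z$, group the stages into blocks of $m+1$. In a *blank* block, all samples lie in $G$. In a *marked* block, the $m$th sample is $y$ and the others lie in $G$.

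As long as the margin lies in $[N^{-C},Ch^{1/2}]$, a blank block costs at most $Ch^{\beta_0/2}$ and a marked block at most $C\ell$. To see this when $M\ge m$, use the first step of the proof of lemma 4.4. In a marked block, also prescribe the last $m$ steps of each of the last two stages. When $M<m$, keep the chain in the component of $z$ in $G$ at all times, except for one round trip $z,y,z$ in each marked block.

Put $\lambda=1+\xi=(1-h)^{-m-1}$ and $h'=hU(y)(1-h)^{-m}$. Both $\xi$ and $h'$ are of order $h$. Number the blocks from $0$, and let $S$ be the set of marked blocks among the first $J$. By (1), the margin after these $J$ blocks is

$$\lambda^{-J}\Big(a(\nu)-h'\sum_{j\in S}\lambda^j\Big)+c',\qquad0\le c'\le c.$$

Apply lemma 4.6 with $\delta=\beta_0/4$, $k=\lceil1/\beta_0\rceil$ and a constant $R\ge4+2\Lambda h/h'$. Put $J=\lceil L\xi^{-1/2-\delta}\rceil$, so that $\lambda^J\le2$. Obtain $\nu$ from lemma 4.5 with $\alpha=h'(t_0+R/2)\le Ch^{1/2}$, at a cost at most $C\ell$. Then $t=a(\nu)/h'-\xi^k$ lies in $[t_0,t_0+R]$. Mark the blocks of the corresponding set $S$.

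During the $J$ blocks the margin stays between $h^{k+1}/C$ and $Ch^{1/2}$. It ends below $Ch^{k+1}$, because $c\le C\exp(-\ell^{3/2})$. The blocks cost at most

$$C\ell|S|+CJh^{\beta_0/2}\le C\ell^3h^{-1/2+\beta_0/4}\le CN^{1/2-\beta_0/5}.$$

By lemma 4.4, keeping the later samples in $G$ now has a bounded cost. On the resulting event (9) holds, whether time $N$ falls before, during or after the blocks. □

## 5. The optimal speed without overshoot

**Theorem 5.1.** *Let $0<\beta_0\le1$. The infimum being taken over all tunings with $\beta\ge\beta_0$,*

$$-\log\inf\varepsilon'_N=\frac{(\log N)^2}{4\log(1+D)}+O\big((\log N)^{3/2}\big).$$

Remarks:

- The event $\bigcap_kA_k$ used in the proof of [3, theorem 8.1] excludes overshoots. Theorem 5.1 gives the limit of that method for the criterion of definition 1.1.
- For the tunings of theorem 3.1, an overshoot is therefore far more likely than a failure.

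**5.1. Attainability.** Take

$$\beta=\frac{\ell}{2\log(1+D)},\qquad M=\lceil\ell^3\sqrt N\rceil,\qquad h=\ell^5/\sqrt N,\qquad c=0.$$

Let $k$ be the first index with $a_k\le4hU^*$. For large $N$, equation (1) gives $a_k>0$ and $k\le\ell/h$. Hence $(k+1)M\le N$.

By lemma 2.2, the mean hitting time of $G$ at a fixed negative threshold is at most $C\sqrt N$. By the Markov property, the chain therefore hits $G$ between $kM$ and $(k+1)M$, except with probability $\exp(-\ell^3/C)$.

As long as it then stays in $G$, the margin remains positive and is multiplied by $1-h$ at each sample. The probability that the chain ever leaves $G$ again is at most

$$M\sum_{j\ge0}\Big(\frac{4hU^*(1-h)^j}{\Delta}\Big)^\beta\le\frac Mh(Ch)^\beta=\exp\Big(-\frac{\ell^2}{4\log(1+D)}+O(\ell\log\ell)\Big).$$

This bounds both terms of $\varepsilon'_N$.

**5.2. Lower bound.** We may again assume the hypotheses of lemma 4.2. Let $\mathcal O$ be the event that an overshoot occurs by time $N^2$. The first overshoot can only be caused by a sample outside $G$. Hence

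$$P_x(\mathcal O)\le N^2\varepsilon'_N.$$

Put $\zeta=e^{-4\sqrt\ell}$ and $\delta=\min\{\zeta,(1+D)^\beta/(N\ell)\}$. We will prove that

$$-\log\varepsilon'_N\le\beta\log(1/\delta)+C\ell^{3/2}.\tag{10}$$

This is enough, because $\beta\le C\ell$ and

$$\beta\big(\ell-\beta\log(1+D)\big)\le\frac{\ell^2}{4\log(1+D)}.$$

Note that a sample outside $G$ lowers a positive margin by at least $h\Delta/2$, since $c=o(1)$.

*First case: $\beta<1$.* Here $c\le h$. Let $z$ be a door of a trap $K$, and $y$ a higher neighbour of $z$.

If $M<m$, then $h=o(1)$. Reach $z$ by lemma 4.5 with $\alpha=\Lambda h$. Staying in $K$ for a bounded number of steps produces an overshoot.

If $M\ge m$, reach the position (8). Then choose each following sample by prescribing the last $m$ steps of its stage. Take $y$ if this produces an overshoot. Otherwise take $z$, which leaves a margin at least $h\Delta$. A bounded number of samples is enough.

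In both cases $\mathcal O$ costs at most $C\ell$, and (10) holds.

*Second case: $\beta\ge1$, and either $\beta\le\sqrt\ell$ or $h\ge\delta$.* As $h\ge1/(CN)$, it suffices to show that

$$-\log\varepsilon'_N\le\beta\log(1/h)+C\ell.\tag{11}$$

By (4) we may assume that $c\le h\min\{1,\Delta/4\}$. Reach the position (8), and keep the samples in $G$ until $(1-h)a\le h\Delta/2$. This takes at most $C/h$ stages and leaves $a\ge h/C$. By lemma 4.4 it has a bounded cost. By (1), a single sample outside $G$ now produces an overshoot, and further samples in $G$ preserve this property.

If $M\ge m$, prescribe the last $m$ steps of the next stage. The chain goes to $G$, walks inside $G$ to a door, waits, and leaves at the last step.

If $M<m$, the chain walks inside $G$ to a door, waits, and leaves at the first sample time which is at least $m$ steps ahead. The margin stays above $h/C$ until then, because $h=o(1)$.

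In both cases only one move out of $G$ is prescribed, and (11) follows.

*Third case: $\beta>\sqrt\ell$ and $h<\delta$.* By (4) we may assume that $c\le\delta/2$. Let $z$ be the last state in $G$ on a simple path from $G$ to $x^*$. It is a door. Reach $z$ by lemma 4.5 with $\alpha=\Lambda\zeta$, at a cost at most $C\ell^{3/2}$.

From then on, each step leaves $G$ with probability at most $(C\zeta)^\beta\le N^{-3}$. At a bounded cost, the chain thus stays in the component of $z$ until the margin enters $[\delta/2,\delta]$. This takes at most $CN\ell$ steps.

The chain then returns to $z$ inside $G$ and follows the chosen path, until it reaches $x^*$ or an overshoot occurs. It leaves $G$ only once, so the cost is at most $\beta\log(1/\delta)+C\ell$.

From $x^*$, an overshoot is certain if the chain stays in $S^*$ for $n$ steps, where

$$n\le M\Big(\frac{2\delta}{h\Delta}+2\Big)\le CN\delta\le\frac C\ell(1+D)^\beta.$$

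Until the overshoot, the threshold lies in $[-\delta,0)\subset[-1/\beta,0]$. By lemma 2.3, the probability of leaving $S^*$ first is at most $C/\ell$. So $\mathcal O$ costs at most $\beta\log(1/\delta)+C\ell^{3/2}$. This proves (10) and the theorem. □

## 6. A remark about vanishing inverse temperatures

**Proposition 6.1.** *The infimum of $\varepsilon_N$ over all tunings, with no restriction on $\beta>0$, is $\exp(-\Theta(N))$.*

*Proof:* A chain which has just left a trap goes back to it with probability at least $q_*$. Hence $\varepsilon_N\ge q_*^N$.

Conversely, take $M=1$, $c=0$ and $h=A/N$, where $A$ is a large constant. Consider first the limiting case $\beta=0$. Until the first overshoot the chain then follows $q$.

If there is no overshoot by time $N/2$, then $h\sum_{1\le n\le N/2}U(X_n)\le|\gamma|$. So the chain makes at most $|\gamma|N/(A\Delta)$ visits outside $G$ during this period. Under $q$, each block of $m$ steps contains such a visit with conditional probability at least $q_*^m$. For large $A$, this event therefore has probability at most $e^{-N/C}$.

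After the overshoot, the threshold stays non-negative and $G$ is absorbing. The threshold remains below $\Delta$ for $N/C$ further steps, during which the chain follows $q$ outside $G$. Therefore

$$P_x(X_N\in G,\ \theta_N\ge0)\ge1-2e^{-N/C}.$$

For fixed $N$ the left side is a finite sum over paths, and it is continuous at $\beta=0$. On this event the chain never leaves $G$ again. So $\varepsilon_N\le3e^{-N/C}$ for $\beta>0$ small enough. □

In this limit the algorithm is a blind random walk which is stopped when it falls below a rising level. Exponential speeds are also obtained by keeping the best of repeated runs [3, section 9]. The lower bounds of sections 4 and 5, like [3, theorem 8.1], concern the current state of a single run.
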